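\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}

\def\mF{\mathcal{F}}
\def\mX{\mathcal{X}}
\def\mE{\mathcal{E}}
\def\mT{\mathcal{T}}
\def\eps{\epsilon}
\def\bbC{\mathbb{C}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[Quasi-Optimal Low Rank Tensor Approximations]
{A Short Proof of Quasi-Optimality for Low Rank Tensor Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A69, 65F99}
\keywords{tensor, rank, approximation, generating polynomial, commutator}

\begin{abstract}
Nie, Wang and Zheng showed that their generating polynomial algorithm
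has error $O(\epsilon)$ when its input is within distance $\epsilon$ of a
nondegenerate low rank tensor. We give a short self-contained proof of
this theorem. It consists of a commutator identity and a choice of trial
points for two least squares problems. No perturbation theorem for
eigenvectors or for least squares is used. The proof also bounds the
constant in terms of quantities computed from the input.
\end{abstract}

\maketitle

\section{Introduction}

Let $\bbC^{n_1\times\cdots\times n_m}$ be the space of complex arrays
$\mF=(\mF_{i_1,\ldots,i_m})$ with $1\le i_j\le n_j$, and let $\|\mF\|$ be
the Euclidean norm of the entries. The outer product
$v_1\otimes\cdots\otimes v_m$ of vectors $v_j\in\bbC^{n_j}$ has the entries
$(v_1)_{i_1}\cdots(v_m)_{i_m}$. The rank of a tensor is the least number of
outer products that sum to it.

In low rank tensor approximation, one is given $\mF$ and $r$, and seeks
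$\mX$ of rank at most $r$ with $\|\mF-\mX\|$ small. The infimum need not be
attained \cite{dSL}. An approximation is called quasi-optimal if its error
exceeds the infimum by at most a constant factor. For small $r$, exact
decompositions can be found by eigenvalue computations \cite{LRA}; see
\cite{BBV,EdL} for the sensitivity of such methods. Generating polynomials
were developed by Nie for decompositions \cite{NieGP} and for
approximations \cite{NieLR,NieSym}.

The main result of Nie, Wang and Zheng \cite[Theorem~5.2]{NWZ} is that
their generating polynomial algorithm is quasi-optimal near a nondegenerate
rank-$r$ tensor. Their proof, like the earlier one in \cite{NieLR}, shows
that every computed quantity is close to its exact counterpart. It applies
least squares perturbation theory three times. It also applies eigenvector
perturbation theory, which requires matching and scaling the computed
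eigenvectors against the exact ones.

\subsection*{Contributions}

We prove this theorem without comparing any computed decomposing vector
with an exact one. A nondegenerate rank-$r$ tensor is generated from a single
slice by commuting matrices. A commutator identity shows that these
\emph{exact} matrices are nearly diagonal in the \emph{computed} eigenbasis.
Expanding the slice in that basis gives trial points with residual $O(\eps)$
for the last two least squares problems of the algorithm. The minimizers do
at least as well, and their residuals make up the approximation error.

All four uses of perturbation theorems are thereby removed, and the rank and
conditioning of the last two least squares problems play no role. Beyond
basic linear algebra we need only the continuity of the roots of a monic
polynomial. The argument also gives a bound with no closeness assumption
(Corollary~\ref{cor:global}). It does not estimate the individual
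decomposing vectors, about which the theorem makes no claim.

The ingredients have the following origins. The matrices $M^{j,k}$ and $W$
below come from \cite{NieLR,NWZ}, and commutation relations for slices go
back to Strassen \cite{Str}. Our commutator step is the textbook proof that
a matrix commuting with a diagonal matrix with distinct entries is diagonal,
with an error term kept. For related classical estimates, see
\cite{Ber,DK}. The closest recent work on this step is by He and Kressner
\cite{HK} and by He, Kressner and Plestenjak \cite{HKP}. They analyze the
diagonalization of a random combination of nearly commuting matrices, using
perturbation of invariant subspaces. Comparing a minimizer with a trial
point is the device behind C\'ea's lemma \cite{Cea}.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:gm} derives the
linear relations satisfied by a low rank tensor. Section~\ref{sec:lrta}
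contains the algorithm, the theorem and its proof. We conclude in
Section~\ref{sec:con}.

\section{Preliminary}
\label{sec:pre}

\subsection*{Notation}
For a matrix $A$, $\|A\|$ is the Frobenius norm, so
$\|AB\|\le\|A\|\,\|B\|$. We write $[A,B]=AB-BA$. If $A$ has full row rank,
then $A^\dagger=A^*(AA^*)^{-1}$. In that case $AA^\dagger=I$, and
$Y=BA^\dagger$ is the unique minimizer of $\|YA-B\|$. A subscript $s:t$
selects the labels from $s$ to $t$, and a colon selects all labels.
The fibers of a tensor $\mT$ are the vectors $\mT_{:,i_2,\ldots,i_m}$.
Multiplying every fiber by a matrix $W$ gives the tensor $W\times_1\mT$,
and $\|W\times_1\mT\|\le\|W\|\,\|\mT\|$.

\subsection{Flattening of slices}
Throughout, $m\ge3$ and $n_1\ge\cdots\ge n_m$. Let
\[
N_j\coloneqq \frac{n_2\cdots n_m}{n_j},\qquad
\Upsilon\coloneqq\{(j,k):3\le j\le m,\ 2\le k\le n_j\},
\]
and fix $r\le\min(n_1,N_3)$. We split each tensor into two blocks
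\[
\mF'\coloneqq\mF_{1:r,:,\ldots,:},\qquad
\mF''\coloneqq\mF_{r+1:n_1,:,\ldots,:}.
\]
The second block is empty if $r=n_1$. For $j\ge3$ and $1\le k\le n_j$, let
$F^{j,k}$ be the $r\times N_j$ matrix whose columns are the fibers of $\mF'$
with $i_j=k$, in lexicographic order. The matrices $X^{j,k}$ and $E^{j,k}$
are formed in the same way from tensors $\mX$ and $\mE$. In the notation of
\cite{NWZ}, $A[\mF,j]=(F^{j,1})^T$ and $b[\mF,j,k]=(F^{j,k})^T$.

\section{Generating Matrices}
\label{sec:gm}

Consider a tensor
\begin{equation}\label{eq:X}
\mX=\sum_{s=1}^r x^{s,1}\otimes x^{s,2}\otimes\cdots\otimes x^{s,m}.
\end{equation}
Suppose $(x^{s,j})_1\ne0$ for all $s$ and all $j\ge2$. Moving these scalars
into $x^{s,1}$, we scale the decomposition so that
\begin{equation}\label{eq:scale}
(x^{s,j})_1=1\qquad(1\le s\le r,\ 2\le j\le m).
\end{equation}
Write
$\begin{bmatrix}x^{1,1}&\cdots&x^{r,1}\end{bmatrix}
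=\left[\begin{smallmatrix}Q\\R\end{smallmatrix}\right]$
with $Q\in\bbC^{r\times r}$, and suppose $Q$ is invertible. For $j\ge3$ and
$1\le k\le n_j$, define
\[
M^{j,k}\coloneqq Q\diag\big((x^{1,j})_k,\ldots,(x^{r,j})_k\big)Q^{-1},
\qquad W\coloneqq RQ^{-1}.
\]
The matrices $M^{j,k}$ commute with each other, and $M^{j,1}=I$. Their entries
are the coefficients of the generating polynomials in \cite{NieLR,NWZ}. We
need only the following known relations.

\begin{lemma}\label{lem:rel}
For all labels in their ranges,
\begin{align}
X^{j,k}&=M^{j,k}X^{j,1},\label{eq:shift}\\
\mX'_{:,:,i_3,\ldots,i_m}
 &=M^{3,i_3}\cdots M^{m,i_m}\,\mX'_{:,:,1,\ldots,1},\label{eq:prod}\\
\mX''&=W\times_1\mX'.\label{eq:W}
\end{align}
\end{lemma}

\begin{proof}
The fiber of $\mX'$ with labels $i_2,\ldots,i_m$ is
$\sum_s (x^{s,2})_{i_2}\cdots(x^{s,m})_{i_m}Q_{:,s}$. The matrix $M^{j,k}$
multiplies $Q_{:,s}$ by $(x^{s,j})_k$. By \eqref{eq:scale}, it therefore
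changes the label $i_j=1$ of a fiber into $i_j=k$. This is \eqref{eq:shift},
and repeating it gives \eqref{eq:prod}. The equation $WQ=R$ gives
\eqref{eq:W}.
\end{proof}

\section{Low Rank Tensor Approximations}
\label{sec:lrta}

We restate Algorithm~5.1 of \cite{NWZ} in the above notation. There the
generic weights $\xi_{j,k}$ are divided by their sum, so we take the sum to
be one.

\begin{alg}\label{alg:gp} (\cite{NWZ})
\begin{itemize}
\item[Input:] A tensor $\mF$, the rank $r$, and weights
$\xi=(\xi_{j,k})_{(j,k)\in\Upsilon}$ with sum one.

\item[Step 1] For $(j,k)\in\Upsilon$, let $\hat Y^{j,k}$ minimize
$\|YF^{j,1}-F^{j,k}\|$ over $Y\in\bbC^{r\times r}$.

\item[Step 2] Diagonalize
$\hat Y\coloneqq\sum_{(j,k)\in\Upsilon}\xi_{j,k}\hat Y^{j,k}$ as
\[
\hat P^{-1}\hat Y\hat P=\Lambda=\diag(\lambda_1,\ldots,\lambda_r),\qquad
\hat P=\begin{bmatrix}\hat p_1&\cdots&\hat p_r\end{bmatrix}.
\]

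\item[Step 3] For $(j,k)\in\Upsilon$, let $\Lambda^{j,k}$ be the diagonal
part of $\hat P^{-1}\hat Y^{j,k}\hat P$, and put $\Lambda^{j,1}=I$. For
$j\ge3$, define $\hat v^{s,j}\in\bbC^{n_j}$ by
$(\hat v^{s,j})_k=(\Lambda^{j,k})_{ss}$.

\item[Step 4] Let $(\hat y_1,\ldots,\hat y_r)$ minimize, over
$y_s\in\bbC^{n_2}$,
\begin{equation}\label{eq:LSy}
\Big\|\mF'-\sum_{s=1}^r\hat p_s\otimes y_s\otimes
\hat v^{s,3}\otimes\cdots\otimes\hat v^{s,m}\Big\|.
\end{equation}

\item[Step 5] Let $(\hat z_1,\ldots,\hat z_r)$ minimize, over
$z_s\in\bbC^{n_1-r}$,
\begin{equation}\label{eq:LSz}
\Big\|\mF''-\sum_{s=1}^r z_s\otimes\hat y_s\otimes
\hat v^{s,3}\otimes\cdots\otimes\hat v^{s,m}\Big\|.
\end{equation}

\item[Output:] The tensor
$\displaystyle\mX^{gp}\coloneqq\sum_{s=1}^r
\begin{bmatrix}\hat p_s\\ \hat z_s\end{bmatrix}
\otimes\hat y_s\otimes\hat v^{s,3}\otimes\cdots\otimes\hat v^{s,m}$.
\end{itemize}
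\end{alg}

Multiplying $\hat p_s$ by $\alpha\ne0$ replaces the minimizers
$\hat y_s,\hat z_s$ by $\hat y_s/\alpha,\alpha\hat z_s$, and leaves the
possible outputs unchanged. So we assume $\|\hat p_s\|=1$.

\subsection{Approximation error analysis}

To make the constants precise, let
\[
K=K(\mF,\xi)\coloneqq\max\Big\{1,\ \|\mF\|,\ \|\xi\|,\
\max_{j\ge3}\|(F^{j,1})^\dagger\|,\
\max_{s\ne t}\frac1{|\lambda_s-\lambda_t|}\Big\}.
\]
The last term is omitted if $r=1$. We set $K=\infty$ if some $F^{j,1}$ has
rank less than $r$, or if $\hat Y$ has a repeated eigenvalue. When $K$ is
finite, every step of the algorithm can be carried out.

The symbols $O(1)$ and $O(\eps)$ stand for quantities of norm at most
$cK^d$ and $cK^d\eps$ respectively, where $c,d$ are determined by
$r,n_1,\ldots,n_m$. In particular, the implied constants depend only on
$\mF$ and $\xi$.

The following is \cite[Theorem~5.2]{NWZ}. There $\mX$ is a best or nearly
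best rank-$r$ approximation $\mX^{bs}$ of $\mF$, a property we do not need.

\begin{theorem}\label{thm:main}
Let $\mF=\mX+\mE$, with $\mX$ as in \eqref{eq:X}, and let $\eps=\|\mE\|$.
Suppose that
\begin{enumerate}
\item[(i)] $(x^{1,1})_{1:r},\ldots,(x^{r,1})_{1:r}$ form a basis of $\bbC^r$;
\item[(ii)] $F^{j,1}$ and $X^{j,1}$ have rank $r$ for $3\le j\le m$;
\item[(iii)] $(x^{s,j})_1\ne0$ for all $s$ and all $j\ge2$;
\item[(iv)] with the scaling \eqref{eq:scale}, the $r$ numbers
$\sum_{(j,k)\in\Upsilon}\xi_{j,k}(x^{s,j})_k$ are distinct.
\end{enumerate}
Then $K(\mF,\xi)$ stays bounded as $\mF\to\mX$. For all sufficiently small
$\eps$, every output of Algorithm~\ref{alg:gp} satisfies
\begin{equation}\label{eq:main}
\|\mF-\mX^{gp}\|=O(\eps),\qquad \|\mX-\mX^{gp}\|=O(\eps).
\end{equation}
\end{theorem}

\begin{proof}
By (i) and (iii), the matrices $M^{j,k}$ and $W$ are defined. Put
$M=\sum_{(j,k)\in\Upsilon}\xi_{j,k}M^{j,k}$. Its eigenvalues are the distinct
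numbers in (iv). As $\mF\to\mX$, condition (ii) gives
$(F^{j,1})^\dagger\to(X^{j,1})^\dagger$, so
$\hat Y^{j,k}=F^{j,k}(F^{j,1})^\dagger\to M^{j,k}$ by \eqref{eq:shift}.
Thus $\hat Y\to M$, and $K$ stays bounded by continuity of the roots of the
characteristic polynomial. For small $\eps$ we therefore have
\begin{equation}\label{eq:small}
K<\infty,\qquad K\eps\le 1/2 .
\end{equation}
The rest of the proof uses only \eqref{eq:small}, (i) and (iii).

We first check that $M^{j,k}$, $W$ and $\hat P^{-1}$ are $O(1)$. If $Z$ is
$M^{j,k}$ or $W$, then $ZX^{j,1}$ is a subarray of $\mX$ by
Lemma~\ref{lem:rel}. Hence
\[
\|Z\|=\|Z(X^{j,1}+E^{j,1})(F^{j,1})^\dagger\|
\le K\|\mX\|+\tfrac12\|Z\|,
\]
and $\|Z\|\le2K(K+\eps)=O(1)$. If $q_s^T$ is the $s$th row of $\hat P^{-1}$,
then
\[
\hat p_sq_s^T=\prod_{t\ne s}\frac{\hat Y-\lambda_tI}{\lambda_s-\lambda_t},
\]
because both sides fix $\hat p_s$ and annihilate the other $\hat p_t$. The
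left side has norm $\|q_s\|$. The right side is $O(1)$, since
$|\lambda_t|\le\|\hat Y\|=O(1)$.

\smallskip\noindent\emph{Steps 1--3.}
Let $(j,k)\in\Upsilon$. By \eqref{eq:shift},
\begin{equation}\label{eq:YM}
\begin{aligned}
\hat Y^{j,k}-M^{j,k}&=(F^{j,k}-M^{j,k}F^{j,1})(F^{j,1})^\dagger\\
&=(E^{j,k}-M^{j,k}E^{j,1})(F^{j,1})^\dagger=O(\eps).
\end{aligned}
\end{equation}
Put $S=\hat P^{-1}M^{j,k}\hat P$. By \eqref{eq:YM}, the diagonal part of $S$
is $\Lambda^{j,k}+O(\eps)$. Since $M^{j,k}$ commutes with $M$,
\[
[S,\Lambda]=\hat P^{-1}[M^{j,k},\hat Y-M]\hat P=O(\eps).
\]
The $(s,t)$ entry of the left side is $(\lambda_t-\lambda_s)S_{st}$, so
$S_{st}=O(\eps)$ for $s\ne t$. Therefore
\begin{equation}\label{eq:key}
\hat P^{-1}M^{j,k}\hat P=\Lambda^{j,k}+O(\eps).
\end{equation}
This also holds for $k=1$, where both matrices equal $I$.

\smallskip\noindent\emph{Step 4.}
Write $\mX'_{:,:,1,\ldots,1}=\hat PB$, so that $B=O(1)$. By \eqref{eq:prod}
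and \eqref{eq:key},
\[
\mX'_{:,:,i_3,\ldots,i_m}=M^{3,i_3}\cdots M^{m,i_m}\hat PB
=\hat P\Lambda^{3,i_3}\cdots\Lambda^{m,i_m}B+O(\eps).
\]
Let $y_s^T$ be the $s$th row of $B$. Then
$\hat P\Lambda^{3,i_3}\cdots\Lambda^{m,i_m}B$ is exactly the slice with
labels $i_3,\ldots,i_m$ of the sum in \eqref{eq:LSy}. This trial point thus
gives \eqref{eq:LSy} the value $O(\eps)$. By minimality,
\begin{equation}\label{eq:top}
\|\mF'-(\mX^{gp})'\|=O(\eps).
\end{equation}

\smallskip\noindent\emph{Step 5.}
At the trial point $z_s=W\hat p_s$, the sum in \eqref{eq:LSz} equals
$W\times_1(\mX^{gp})'$. By minimality, \eqref{eq:W} and \eqref{eq:top},
\begin{align*}
\|\mF''-(\mX^{gp})''\|&\le\|\mF''-W\times_1(\mX^{gp})'\|\\
&\le\eps+\|W\|\,\|\mX'-(\mX^{gp})'\|=O(\eps).
\end{align*}
Together with \eqref{eq:top}, this is the first estimate in \eqref{eq:main}.
The second follows by the triangle inequality.
\end{proof}

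Because the constants do not involve $\mX$, all assumptions on $\mX$ can be
removed once $K$ is finite.

\begin{corollary}\label{cor:global}
There are $c,d$, determined by $r,n_1,\ldots,n_m$, such that whenever
$K=K(\mF,\xi)$ is finite, every output of Algorithm~\ref{alg:gp} satisfies
\[
\|\mF-\mX^{gp}\|\le cK^d\inf_{\rank\mX\le r}\|\mF-\mX\|.
\]
\end{corollary}

\begin{proof}
Conditions (i) and (iii) can be achieved by an arbitrarily small change of
the vectors in \eqref{eq:X}. So it suffices to consider $\mX$ satisfying them.
Let $\eps=\|\mF-\mX\|$. If $K\eps\le1/2$, the preceding proof applies.
Otherwise, the trial points $y_s=0$ and $z_s=0$ give
$\|\mF-\mX^{gp}\|\le\|\mF\|\le K\le2K^2\eps$.
\end{proof}

\subsection{The scaling in condition (iv)}

The scaling \eqref{eq:scale} is implicit in \cite[Theorem~5.2]{NWZ}, whose
proof identifies the numbers in (iv) with the eigenvalues of $M$. The next
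example, which is not used above, shows that (iv) must be read this way.

\begin{exmp}
Let $r=2$, and let $\xi_{3,2}+\xi_{3,3}=1$ with $\xi_{3,3}\ne0$. In
$\bbC^{3\times3\times3}$, take
\[
\mX=(1,0,0)\otimes(1,0,0)\otimes(1,1,1)
+(0,\tfrac12,0)\otimes(1,1,0)\otimes(2,2,2).
\]
Without rescaling, the numbers in (iv) are $1$ and $2$. All three matrices
$X^{3,k}$ equal
$H=\left[\begin{smallmatrix}1&0&0\\1&1&0\end{smallmatrix}\right]$.
For $t\ne0$, put
\[
Y^{3,2}=\begin{bmatrix}1&0\\t&1\end{bmatrix},\quad
Y=\begin{bmatrix}1&t\\0&1+t^2\end{bmatrix},\quad
Y^{3,3}=\frac{Y-\xi_{3,2}Y^{3,2}}{\xi_{3,3}}.
\]
Define $\mF$ by $\mF''=0$, $F^{3,1}=H$ and $F^{3,k}=Y^{3,k}H$ for $k=2,3$.
Then (i)--(iii) hold, and $\mF\to\mX$ as $t\to0$. The algorithm finds
$\hat Y^{3,k}=Y^{3,k}$ and $\hat Y=Y$. Up to the order and scaling of the
eigenvectors,
\[
\hat P=\begin{bmatrix}1&1\\0&t\end{bmatrix},\qquad
\hat P^{-1}\hat Y^{3,2}\hat P=\begin{bmatrix}0&-1\\1&2\end{bmatrix}.
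\]
So $(\hat v^{1,3})_2=0$, and the slice $\mX^{gp}_{:,:,2}$ has rank at most one.
Since $\mX_{:,:,2}$ has rank two, $\|\mX-\mX^{gp}\|$ does not tend to zero.
\end{exmp}

\section{Conclusions}
\label{sec:con}

The quasi-optimality of Algorithm~\ref{alg:gp} comes from the relation
\eqref{eq:key}: the computed eigenbasis nearly diagonalizes the exact
generating matrices. This relation follows from commutativity, and the
minimality in Steps~4 and~5 turns it into the error bound. The constant is
polynomial in the computable quantity $K(\mF,\xi)$. We have not tried to
optimize it.

\end{document}
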